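# Approximating Quadratically Contracting Neural Ordinary Differential Equations by One Rotation and Polynomially Many Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a quadratic contraction certificate, such as the one built into NodeRENs, implies about the trajectories of a time-invariant Neural Ordinary Differential Equation (Neural ODE). Consider a model with $n$ states and a constant input, in the coordinates given by its certificate. We show that there is one skew-symmetric matrix $\Omega$ such that every trajectory in the unit ball stays within $\varepsilon$ of $e^{\Omega t}z(t)$ for all time, where $z$ is piecewise constant with at most $(n/\varepsilon)^C$ jumps. The constant $C$ is absolute, so the bound does not depend on the number of neurons, the weights or the contraction rate. The result extends to finite-energy inputs for models with a certified incremental gain. We derive two consequences. First, models of fixed order and bounded certified output range cannot fit a pendulum as its damping vanishes. Second, for normalized models, the number of randomly timed samples needed to generalize grows only logarithmically with the speed of the dynamics and the horizon.

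## I. Introduction

Neural ODEs [2] are attractive for system identification because they can be evaluated, and hence trained, at arbitrary time instants. Their trajectories, however, need not be stable. Martinelli, Galimberti, Manchester, Furieri and Ferrari-Trecate [1] addressed this by bringing Recurrent Equilibrium Networks [3] to continuous time. The resulting *NodeRENs* carry a quadratic certificate of contractivity or dissipativity for every value of their parameters. In [1] they are fitted to irregular samples of a pendulum, and the analysis of their generalization is left open.

Since the parameters are unconstrained, a trained NodeREN can be arbitrarily stiff and can oscillate arbitrarily many times before settling. It is therefore unclear what it can do between two samples. For static networks, a Lipschitz certificate costs nothing in approximation power [4], [5]. Generalization bounds for continuous-time models [6], [7] rely on covering the parameter space, and the bound in [6] grows with the number of parameters and exponentially with their size.

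The closest structural results are asymptotic. Dafermos and Slemrod [8] proved that a nonexpansive semigroup acts on its limit sets by affine isometries, and Duvall and Sontag [9] describe these sets as tori in finite dimension. For a contracting model the limit set is a point, so these results do not describe the transient. Transients are understood for gradient flows of convex functions, whose bounded trajectories have finite length [10]. The bound in [10] is at least exponential in the dimension, and no such length bound holds once rotation is allowed. Fluctuation bounds are known for ergodic averages of linear operators [11]. In the nonlinear case, [12], [13] give rates of metastability or convergence under additional hypotheses. We are not aware of a description of the transient that is uniform over all nonexpansive vector fields.

### A. Contributions

We prove that every nonexpansive flow on $\mathbb R^n$ with an equilibrium has a uniformly rotating frame in which all trajectories of the unit ball are piecewise constant up to an error $\varepsilon$. The number of pieces is polynomial in $n$ and $1/\varepsilon$, and it must grow at least linearly with $n$. Thus the model has at most $n/2$ nonzero frequencies, shared by all these trajectories, and its nonlinearity can only adjust amplitudes and phases a bounded number of times. We use this to obtain a limit on expressiveness and a generalization bound for irregular samples.

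Section II sets up the problem. Section III states the structure theorems, Section IV applies them to identification, and Section V concludes. The proofs are in the Appendix.

### B. Notation

We write $|\cdot|$ for the Euclidean norm, $\langle a,b\rangle=b^*a$, and $\mathbb B_n$ for the closed unit ball of $\mathbb R^n$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The length of an interval $J$ is $|J|$. For a Hermitian matrix $H$, the spectral projection associated with a set $J$ is $\mathbf 1_J(H)$. The letter $C$ denotes positive absolute constants, which may change from line to line.

## II. Problem Formulation

A NodeREN with $n$ states and $q$ neurons is the system

$$
\begin{bmatrix}\dot x\\ v\\ y\end{bmatrix}
=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}
\begin{bmatrix}x\\ w\\ u\end{bmatrix}+\tilde b,\qquad w=\sigma(v),
$$

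where $D_{11}$ is strictly lower triangular and $\sigma$ acts entrywise with slope in $[0,1]$. We use three facts from [1, Lemma 1, Theorems 1–2 and their proofs], in which $\Delta$ denotes the difference between two trajectories.

1. The vector field and the output map are globally Lipschitz in $x$.
2. A *C-NodeREN* has $P\succ0$ and $c>0$ such that $\frac{d}{dt}\Delta x^\top P\Delta x\le-c\,\Delta x^\top P\Delta x$ when $\Delta u=0$.
3. An *IQC-NodeREN* for $(Q,S,R)$ is a C-NodeREN that, with the same $P$, also satisfies

$$
\tfrac{d}{dt}\,\Delta x^\top P\Delta x\le \Delta y^\top Q\Delta y+2\Delta u^\top S\Delta y+\Delta u^\top R\Delta u. \tag{1}
$$

Fix a constant input $\bar u$. The flow maps of a C-NodeREN are commuting strict contractions, so they have a common fixed point $x^\star$. For a radius $r>0$, set

$$
\xi=P^{1/2}(x-x^\star)/r. \tag{2}
$$

Then $\dot\xi=f(\xi)$ and $y=g(\xi)$, where $f$ belongs to the following class.

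**Definition 1.** $\mathcal F_n$ is the set of locally Lipschitz maps $f:\mathbb R^n\to\mathbb R^n$ such that $f(0)=0$ and

$$
\langle f(a)-f(b),a-b\rangle\le0\qquad\text{for all }a,b\in\mathbb R^n .
$$

A *trajectory* of $f$ is a solution of $\dot\xi=f(\xi)$ on $[0,\infty)$ with $\xi(0)\in\mathbb B_n$.

The distance between two trajectories is nonincreasing. In particular, $|\xi(t)|$ is nonincreasing. Our goal is to describe all trajectories of $f$ with bounds that are uniform over $\mathcal F_n$. Such bounds hold for every $q$ and at every stage of training.

**Remark 1.** If $g$ is $\rho$-Lipschitz, the certificate guarantees $|y(t)-g(0)|\le\rho$. We call $\rho$ the *certified output range*. The map $g$ is affine when $D_{21}=0$.

## III. The Rotating Frame of a NodeREN

### A. Contracting NodeRENs

The following is our main result.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $f\in\mathcal F_n$, $\varepsilon\in(0,1/2]$ and $N=(n/\varepsilon)^C$. There exists a skew-symmetric $\Omega\in\mathbb R^{n\times n}$ such that every trajectory $\xi$ of $f$ satisfies

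$$
|\xi(t)-e^{\Omega t}z(t)|\le\varepsilon\qquad\text{for all }t\ge0, \tag{3}
$$

for some piecewise constant $z:[0,\infty)\to\mathbb B_n$ with at most $N$ jumps. Moreover, $\|\Omega\|\le N\max_{\mathbb B_n}|f|$.

The matrix $\Omega$ depends only on $f$ and $\varepsilon$, while the jump times and values of $z$ depend on the trajectory.

The proof, given in Appendix A, has two parts. First, Fourier coefficients at separated frequencies are almost orthogonal, even when they come from different trajectories and time windows. We round them to the spectral subspaces of one matrix. Second, we cover the time axis by polynomially many intervals with little dissipation, on which a few Fourier coefficients describe the trajectory pointwise. We borrow van der Corput's differencing, a convolution argument in the style of Bogolyubov (see [14]), and the determinant potential used for linear bandits [15].

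**Remark 2.** Our proof gives a large exponent $C$, which we have not optimized. It also does not provide an efficient way to compute $\Omega$ from the weights.

The dependence on the dimension cannot be removed.

**Theorem 2.** For every $n\ge2$, some $f\in\mathcal F_n$ has a trajectory for which (3) with $\varepsilon\le1/4$ requires at least $n-1$ jumps, whatever the skew-symmetric matrix $\Omega$.

The example in Appendix B is a finite-dimensional adaptation of ideas of Baillon [16] and Hundal [17].

### B. Dissipative NodeRENs

When the certificate bounds the incremental gain, one frame also serves for all inputs of bounded energy.

**Theorem 3.** Consider an IQC-NodeREN with $Q\prec0$, and let $\gamma=\|R-SQ^{-1}S^\top\|$. Fix $\bar u$, $r>0$ and $\varepsilon\in(0,1/2]$. There is a skew-symmetric $\Omega$ such that the state (2) satisfies (3), with at most $(n/\varepsilon)^C$ jumps, for every initial condition and piecewise continuous input with

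$$
|\xi(0)|^2+\frac{\gamma}{r^2}\int_0^\infty|u(t)-\bar u|^2dt\le1 .
$$

The proof is in Appendix C.

## IV. Consequences for Identification

We now examine the two tasks that are studied numerically in [1].

### A. The Lightly Damped Pendulum

After rescaling time, the benchmark of [1] is

$$
\ddot\alpha+\beta\dot\alpha+\sin\alpha=0 .
$$

Let $\alpha_\beta$ be the solution released from rest at a fixed angle $\alpha_0\in(0,\pi)$. Its frequency drifts as its amplitude decays, whereas the frequencies in (3) are fixed.

**Theorem 4.** Fix $\rho>0$. Let $\mathcal Y$ be the set of outputs $g(\xi(\cdot))$, where $\xi$ is a trajectory of some $f\in\mathcal F_n$ and $g:\mathbb B_n\to\mathbb R$ is $\rho$-Lipschitz. Assume either that

1. $n$ is fixed, or that
2. $n$ is unrestricted and $g$ is affine.

Then

$$
\lim_{\beta\downarrow0}\ \inf_{y\in\mathcal Y}\ \frac{\int_0^{1/\beta}|\alpha_\beta-y|^2dt}{\int_0^{1/\beta}|\alpha_\beta|^2dt}=1 .
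$$

The proof is in Appendix D. In this limit, these C-NodeRENs do no better than the zero predictor, even on a single noiseless trajectory and with arbitrarily many neurons. This is consistent with the experiment in [1], whose pendulum is strongly damped.

### B. Irregularly Sampled Data

The same rigidity prevents overfitting between samples. Let $\mathcal G$ be a class of $1$-Lipschitz maps $\mathbb B_n\to\mathbb B_p$ that has, for each $\varepsilon$, an $\varepsilon$-net of size at most $e^{\mathcal E(\varepsilon)}$ in the uniform norm. Let $\mathcal H$ be the set of predictors $h(a,t)=g(\xi(t))$ on $\mathbb B_d\times[0,T]$ such that

- $g\in\mathcal G$;
- $\xi$ is a trajectory of some $f\in\mathcal F_n$ with $\max_{\mathbb B_n}|f|\le L$;
- $\xi(0)=\iota(a)$ for some $1$-Lipschitz map $\iota:\mathbb B_d\to\mathbb B_n$.

Here $a$ is the measured initial condition. The map $\iota$ covers the zero-padding used in [1], provided $r$ in (2) is large enough. Other bounds on $g$ are handled by rescaling the output.

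**Theorem 5.** Let $(a_i,t_i,y_i)$, $i=1,\dots,m$, be independent samples from any distribution on $\mathbb B_d\times[0,T]\times\mathbb B_p$. Let $\varepsilon,\vartheta\in(0,1/2]$ and

$$
m\ge\frac{C}{\varepsilon^2}\Big[n\log(2+LT)+\mathcal E(\varepsilon/C)+\Big(\frac C\varepsilon\Big)^{d}\Big(\frac n\varepsilon\Big)^{C}+\log\frac1\vartheta\Big]. \tag{4}
$$

Then, with probability at least $1-\vartheta$, every $h\in\mathcal H$ satisfies

$$
\Big|\frac1m\sum_{i=1}^m|h(a_i,t_i)-y_i|^2-\mathbb E\,|h(a,t)-y|^2\Big|\le\varepsilon .
$$

The proof is in Appendix E. The network defining $f$ enters (4) only through $\log L$. By the Arzelà–Ascoli theorem, $\mathcal E$ can always be bounded in terms of $n,p,\varepsilon$ alone. For affine outputs one can take $\mathcal E(\varepsilon)=p(n+1)\log(3/\varepsilon)$, so (4) is polynomial in $n$, $p$ and $1/\varepsilon$ for fixed $d$.

**Remark 3.** If the times are uniformly distributed, Theorem 5 controls the mean squared error over the whole horizon with a sample size logarithmic in $LT$. Equispaced times cannot do this. Identify $\mathbb R^2$ with $\mathbb C$. The trajectories $e^{-t/T}$ and $e^{-t/T+2\pi imt/T}$ agree at all times $jT/m$, yet their mean squared distance is bounded away from zero. Both are admissible when $LT\ge1+2\pi m$. That random sampling avoids aliasing is classical in spectral estimation [18].

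## V. Conclusions

Up to a prescribed error, a quadratic contraction certificate confines the free responses of a Neural ODE in a given ball to one rotation with polynomially many changes of amplitude. This gives a generalization guarantee for irregular samples, and it identifies drifting frequencies as a behavior that more neurons cannot supply. Open questions include the optimal exponent in Theorem 1 and its analogue for state-dependent contraction metrics.

## Appendix

### A. Proof of Theorem 1

Fix $f\in\mathcal F_n$ and let $L=\max_{\mathbb B_n}|f|$. A *coefficient* of length $\ell$ and frequency $\omega$ is a vector

$$
\phi=\frac1\ell\int_J\xi(t)e^{-i\omega t}dt\in\mathbb C^n,
$$

where $\xi$ is any trajectory and the window $J\subset[0,\infty)$ is an interval of length $\ell$. Thus $|\phi|\le1$, and $\bar\phi$ is a coefficient of frequency $-\omega$.

We use the following fact twice. Let $v_1,\dots,v_K\in\mathbb C^d$ satisfy $|v_j|^2\le2$, and put $G_j=\theta^2I+\sum_{l<j}v_lv_l^*$. Since $\det G_{j+1}=(1+v_j^*G_j^{-1}v_j)\det G_j$,

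$$
v_j^*G_j^{-1}v_j>1\ \text{ for all }j\quad\Longrightarrow\quad 2^K\le(1+2K/\theta^2)^d. \tag{5}
$$

We need five lemmas.

**Lemma 1 (almost orthogonality).**

(a) Any two coefficients with $\omega\ne\omega'$ satisfy

$$
|\langle\phi,\phi'\rangle|\le\frac{5}{|\omega-\omega'|}\Big(\frac1\ell+\frac1{\ell'}\Big).
$$

(b) Let $\tau\in(0,1]$. Let $\xi_\tau$ be the part of the Fourier series of $\xi$ on $J$ whose coefficients have norm greater than $\tau$. It has at most $\tau^{-2}$ terms, and for every unit vector $c\in\mathbb R^n$,

$$
\frac1{|J|}\int_J|\xi-\xi_\tau|^2\le C\sqrt{n\tau},\qquad \frac1{|J|}\int_J|c^\top(\xi-\xi_\tau)|^2\le C\sqrt\tau .
$$

*Proof.* For trajectories $\xi,\xi'$ and a fixed shift $h$,

$$
2\langle\xi(t+h),\xi'(t)\rangle=|\xi(t+h)|^2+|\xi'(t)|^2-|\xi(t+h)-\xi'(t)|^2 .
$$

The three squares are nonincreasing in $t$ and bounded by $1$, $1$ and $4$. Hence the inner product has total variation at most $3$ and modulus at most $1$. Integration by parts over any interval on which it is defined gives

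$$
\Big|\int\langle\xi(t+h),\xi'(t)\rangle e^{-i\nu t}dt\Big|\le\frac5{|\nu|}. \tag{6}
$$

For (a), write $\ell\ell'\langle\phi,\phi'\rangle$ as an integral over $(s,t)\in J\times J'$ and substitute $s=t+h$. The variable $h$ ranges over an interval of length $\ell+\ell'$. Apply (6) with $\nu=\omega-\omega'$.

For (b), rescale so that $J=[0,1]$, and write $\xi=\sum_k\phi_ke^{2\pi ikt}$. The number of terms follows from $\sum_k|\phi_k|^2\le1$. For an integer $d\ne0$,

$$
\int_0^1\langle\xi(t+h\bmod1),\xi(t)\rangle e^{-2\pi idt}dt=\sum_k\langle\phi_k,\phi_{k-d}\rangle e^{2\pi ikh}.
$$

By (6), applied on two subintervals, the left side has modulus at most $2/|d|$. Parseval's identity in $h$ gives $\sum_k|\langle\phi_k,\phi_{k-d}\rangle|^2\le4/d^2$. For any $d$, the part of this sum in which both coefficients have norm at most $\tau$ is also at most $\tau^2$. Therefore $M=\sum_{|\phi_k|\le\tau}\phi_k\phi_k^*$ satisfies

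$$
\|M\|_F^2\le\tau^2+\sum_{d\ne0}\min(\tau^2,4/d^2)\le C\tau .
$$

The two errors equal $\operatorname{tr}M\le\sqrt n\|M\|_F$ and $c^\top Mc\le\|M\|_F$. ∎

The next lemma makes almost orthogonality exact without enlarging the space.

**Lemma 2 (rounding).** Let $I_1,\dots,I_K$ be real intervals, any two of which are nested or disjoint, with marked points $\lambda_j\in I_j$. Let $\phi_1,\dots,\phi_K$ lie in a finite-dimensional complex Hilbert space $E$. Suppose that $\eta>0$ and that some Hermitian matrix $Z$ with $\|Z\|\le\eta^2$ satisfies $\phi_j^*\phi_l=Z_{jl}$ whenever $I_j\cap I_l=\emptyset$. Then there is a Hermitian $H$ on $E$, with eigenvalues among the $\lambda_j$, such that

$$
|\phi_j-\mathbf 1_{I_j}(H)\phi_j|\le K^3\eta\qquad\text{for all }j .
$$

*Proof.* We use induction on $K$. For $K=1$ take $H=\lambda_1I$.

For $K\ge2$, let $\lambda$ be a marked point that is a median of all marked points. The intervals containing $\lambda$ form a chain. Let $J_1,\dots,J_m$ be the distinct maximal ones among the remaining intervals. Call the intervals contained in $J_k$ the $k$th *branch*. A branch lies on one side of $\lambda$, so it has at most $K/2$ members. Order the branches so that each interval of the chain is disjoint from an initial segment $J_1,\dots,J_k$ and contains all later ones.

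Let $\Phi_k$ have the vectors of branch $k$ as columns. Let the columns of $V_k$ be its orthonormal left singular vectors with singular value greater than $2\eta$. Then $V_k=\Phi_kX_k$ with $\|X_k\|\le1/(2\eta)$. Put $V=[V_1\cdots V_m]$. The diagonal blocks of $V^*V$ are identities. The other blocks are $X_j^*Z_{[jk]}X_k$, where $Z_{[jk]}$ is the corresponding block of $Z$. Deleting diagonal blocks at most doubles a norm, so $\|V^*V-I\|\le1/2$.

Let $P_k$ be the orthogonal projection onto the span of $V_1,\dots,V_k$, with $P_0=0$. Suppose the columns of $\Psi$ are some of the vectors whose intervals are disjoint from $J_1,\dots,J_k$. Then

$$
\|P_k\Psi\|\le\sqrt2\,\|[V_1\cdots V_k]^*\Psi\|\le\sqrt2\,\frac{\eta^2}{2\eta}\le\eta. \tag{7}
$$

The projections $\Pi_k=P_k-P_{k-1}$ have mutually orthogonal ranges, and

$$
\|(I-\Pi_k)\Phi_k\|^2\le\|(I-P_k)\Phi_k\|^2+\|P_{k-1}\Phi_k\|^2\le5\eta^2 .
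$$

Hence the columns of $\Pi_k\Phi_k$ satisfy the hypothesis with the matrix $Z_{[kk]}-\Phi_k^*(I-\Pi_k)\Phi_k$, whose norm is at most $6\eta^2$. Induction gives $H_k$ on the range of $\Pi_k$, with eigenvalues in $J_k$.

Define $H$ as $H_k$ on the range of $\Pi_k$, and as $\lambda I$ on the range of $I-P_m$. For a vector in a branch, the error is at most

$$
\sqrt5\,\eta+(K/2)^3\sqrt6\,\eta\le K^3\eta .
$$

If an interval of the chain is disjoint from exactly $J_1,\dots,J_k$, its spectral projection is $I-P_k$. The error for its vector is then at most $\eta$, by (7). ∎

**Lemma 3 (a common frame).** Let $T>0$ and $0<\theta\le1/(2n)$. There is a real skew-symmetric $\Omega$ with $\|\Omega\|\le2L/\theta$ and the following property. For every coefficient $\phi$ with window in $[0,T]$, length $\ell$ and frequency $\omega$, there is $\tilde\phi\in\mathbb C^n$ such that

$$
|\phi-\tilde\phi|\le\sqrt{2\theta},\qquad|\Omega\tilde\phi-i\omega\tilde\phi|\le\theta^{-C}/\ell .
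$$

*Proof.* By conjugation, it suffices to consider $\omega\ge0$.

*Step 1: selecting finitely many coefficients.* Start with $G=\theta^2I$, and call a coefficient *new* if $\phi^*G^{-1}\phi>1$. As long as new coefficients exist, select one whose length is at least half the supremum of their lengths, and add $\phi\phi^*$ to $G$. By (5), this stops after $K\le Cn\log(2n/\theta)$ selections. If $K=0$, all coefficients have norm at most $\theta$, and we take $\Omega=0$ and $\tilde\phi=0$. So assume $K\ge1$.

Each selected $\phi_j$ has $|\phi_j|>\theta$. Given any coefficient $\phi$ of length $\ell$, consider the first $G$ for which it is not new. All selections made before that point have length at least $\ell/2$. Expanding $\phi=G(G^{-1}\phi)$ and using $\phi^*G^{-1}\phi\le1$ gives

$$
\phi=e+\sum_{j:\ \ell_j\ge\ell/2}c_j\phi_j,\qquad|e|\le\theta,\quad|c_j|\le1. \tag{8}
$$

*Step 2: frequency intervals.* Let $W\ge5K^2/\theta$ be a parameter, fixed below. Relabel so that $\ell_1\ge\dots\ge\ell_K$, and put

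$$
B_j=[\omega_j-W/\ell_j,\ \omega_j+W/\ell_j].
$$

Let $I_j$ be the connected component of $\bigcup_{l\le j}(B_l\cup-B_l)$ that contains $\omega_j$. These intervals are nested or disjoint, and $|I_j|\le4KW/\ell_j$.

Each $I_j$ either lies in $(0,\infty)$ or is symmetric about $0$. Call $j$ *positive* or *central* accordingly, and mark $\lambda_j=\omega_j$ or $\lambda_j=0$ respectively. For positive $j$ we have $\omega_j>W/\ell_j$, and integration by parts gives $\theta<|\phi_j|\le2/W+L/\omega_j$. Hence every marked point satisfies $0\le\lambda_j\le2L/\theta$.

*Step 3: separating conjugates.* Let $\Phi$ have the $\phi_j$ with positive $j$ as columns. Lemma 1(a), applied to $\phi_j$ and $\bar\phi_l$, gives $\|\Phi^\top\Phi\|\le5K/W$.

Put $\Sigma=\Phi\Phi^*$ and $M=\Sigma-\bar\Sigma$. Let $E$ be the span of the eigenvectors of $M$ with positive eigenvalues, and let $\Pi$ be the orthogonal projection onto $E$. Since $\bar M=-M$, the spaces $E$ and $\bar E$ are orthogonal. Since $(I-\Pi)M\preceq0$, we have $\operatorname{tr}((I-\Pi)M\Sigma)\le0$. Thus, for positive $j$,

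$$
|(I-\Pi)\phi_j|^4\le\operatorname{tr}((I-\Pi)\Sigma^2)\le|\operatorname{tr}((I-\Pi)\bar\Sigma\Sigma)|\le5K^2/W=:\zeta^4 .
$$

*Step 4: constructing $\Omega$.* Consider the vectors $\Pi\phi_j$ for all $j$, together with $\Pi\bar\phi_j$ for central $j$, each assigned the interval $I_j$. If two intervals are disjoint, at least one is positive. Lemma 1(a) and Step 3 then bound the corresponding inner product by $5/W+\zeta\le2\zeta$. So Lemma 2 applies in $E$, with at most $2K$ vectors and $\eta^2=4K\zeta$. Let $H$ be the resulting operator, and set

$$
\hat H=H\Pi-\overline{H\Pi},\qquad\Omega=i\hat H .
$$

Then $\Omega$ is real and skew-symmetric, and $\|\Omega\|\le2L/\theta$. Moreover,

$$
|\phi_j-\mathbf 1_{I_j}(\hat H)\phi_j|\le\kappa:=\zeta+2(2K)^3\eta. \tag{9}
$$

For positive $j$, this follows from Step 3 and Lemma 2. For central $j$, split $\phi_j$ into its components in $E$, in $\bar E$ and in their orthogonal complement. Lemma 2 handles the first two because $I_j=-I_j$, and $\hat H$ vanishes on the third.

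We now fix $W=\theta^{-C}$, with $C$ large enough that $K(\kappa+15/W)\le\theta$.

*Step 5: an arbitrary coefficient.* The intervals that occur in (8) have total length at most $8K^2W/\ell$. Choose $b\in[W/\ell,10K^2W/\ell]$ so that none of them contains $\omega+b$ or $\omega-b$. Let $\Pi'$ be the spectral projection of $\hat H$ for the complement of $[\omega-b,\omega+b]$.

If $I_j$ lies inside this interval, (9) gives $|\Pi'\phi_j|\le\kappa$. If it lies outside, then $|\Pi'\phi_j-\phi_j|\le\kappa$, and Lemma 1(a) gives $|\langle\phi_j,\phi\rangle|\le15/W$. By (8),

$$
|\Pi'\phi|^2=\langle\Pi'\phi,\phi\rangle\le\theta+K(\kappa+15/W)\le2\theta .
$$

The vector $\tilde\phi=\phi-\Pi'\phi$ satisfies $|(\hat H-\omega)\tilde\phi|\le b$, as required. ∎

We turn to the decomposition of the time axis. Fix a trajectory $\xi$ and define

$$
k(s,t)=-\langle\dot\xi(s)-\dot\xi(t),\xi(s)-\xi(t)\rangle\ge0 .
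$$

Since $2k(t,t+h)=-\frac{d}{dt}|\xi(t)-\xi(t+h)|^2$, we have

$$
\int k(t,t+h)\,dt\le2\qquad\text{for every }h. \tag{10}
$$

For $J=[a,b]$, let $m_J$ be the mean of $\xi$ over $J$. Expanding $k$ around $m_J$ gives

$$
D(J):=\frac1{|J|}\iint_{J\times J}k=|\xi(a)-m_J|^2-|\xi(b)-m_J|^2. \tag{11}
$$

**Lemma 4 (few intervals).** Let $\delta\in(0,1/2]$. Every compact time interval is covered by at most $(n/\delta)^C$ closed subintervals $J$ with $D(J)\le\delta$.

*Proof.* Call $J$ *good* if $D(J)\le\delta$, and *bad* otherwise. We start with two observations.

First, by (10), a family of nonoverlapping intervals of equal length satisfies $\sum D(J)\le4$. At most $4/\delta$ of them are therefore bad.

Second, averaging $k(s,t)\ge0$ over $s\in J=[a,b]$ gives, for every $t$,

$$
\langle\dot\xi(t),\xi(t)-m_J\rangle\le\frac{D(J)/2+\langle\xi(b)-\xi(a),\xi(t)-m_J\rangle}{|J|}\le\frac6{|J|}.
$$

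Hence $|\xi(t)-m_J|^2$ has total variation at most $52$ on any interval of length at most $2|J|$, wherever it is located.

Put $K=\lceil Cn\log(2n/\delta)\rceil$ and $\eta=\delta/\sqrt{K+17}$, with $C$ so large that $2^K>(1+2K/\eta^2)^{n+1}$. We maintain a family of nonoverlapping *active* intervals, initially just the given one. Round $j$ proceeds as follows.

1. Move all good active intervals to the cover. Stop if no active interval remains.
2. Let $J_j=[a_j,b_j]$ be a longest active interval, with mean $m_j$. Divide the original interval into equal dyadic cells of length in $[|J_j|,2|J_j|)$.
3. Each active interval lies in the union of at most two cells. Add the good ones among these cells to the cover.
4. Cut each bad cell into at most $1+52/\eta$ pieces, on each of which $|\xi(t)-m_j|^2$ varies by at most $\eta$. The new active intervals are the nondegenerate intersections of the old ones with these pieces.

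The cover and the active intervals together always cover the original interval. A round creates at most $C/(\delta\eta)$ pieces, so it increases the number of active intervals by at most this amount. Hence $K$ rounds add at most $CK^2/(\delta\eta)\le(n/\delta)^C$ intervals to the cover.

It remains to show that $J_1,\dots,J_K$ cannot all be selected. Suppose they are. Write

$$
|\xi(a_j)-y|^2-|\xi(b_j)-y|^2=\langle p_j,(1,y)\rangle,\qquad|p_j|^2\le17,
$$

and put $v_j=(1,m_j)$. Since $J_j$ is bad, (11) gives $\langle p_j,v_j\rangle>\delta$. For $l<j$, the interval $J_j$ lies in a piece from round $l$, so $|\langle p_j,v_l\rangle|\le\eta$. With $G_j=\eta^2I+\sum_{l<j}v_lv_l^\top$, we obtain $p_j^\top G_jp_j\le\delta^2$. The Cauchy–Schwarz inequality yields $v_j^\top G_j^{-1}v_j>1$ for all $j$, which contradicts (5). ∎

**Lemma 5 (pointwise approximation).** Let $\delta\in(0,1/2]$, $\tau\in(0,1]$ and $\Lambda=2n\log(1+1/\delta)$. Suppose that $D(J)\le\delta$ and that $|\xi|^2$ decreases by at most $\delta$ on $J$. Write $\xi_\tau(t)=\sum_l\phi_le^{i\omega_lt}$ as in Lemma 1(b). On each half of $J$, there are scalars $\mu_l$ with $|\mu_l|\le\sqrt\Lambda$ such that

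$$
\Big|\xi(t)-\sum_l\mu_l\phi_le^{i\omega_lt}\Big|\le C\sqrt\Lambda\,\big(\delta^{1/4}+(n\tau)^{1/4}\big). \tag{12}
$$

*Proof.* Rescale so that $J=[0,1]$, which leaves $D(J)$ unchanged. Put $F(h)=\int_0^{1-h}k(t,t+h)\,dt$. Then $0\le F\le2$ and $\int_0^1F\le\delta/2$, so $\int_0^1F^2\le\delta$. By polarization, for $s,s',t,t_0\in[0,1/2]$,

$$
|\langle\xi(t+s),\xi(t+s')\rangle-\langle\xi(t_0+s),\xi(t_0+s')\rangle|\le\delta+F(|s-s'|). \tag{13}
$$

Let $G(t)=\delta I+\int_t^{1/2}\xi\xi^\top ds$. Since $\xi^\top G^{-1}\xi=-\frac d{dt}\log\det G$, there is $t_0\in[0,1/2]$ at which this quantity is at most $\Lambda$. Put $v=G(t_0)^{-1}\xi(t_0)$. Define $\psi(s)=\langle\xi(t_0+s),v\rangle$ for $s\in[0,1/2-t_0]$, and $\psi(s)=0$ otherwise. Then $\delta|v|^2+\int\psi^2\le\Lambda$.

Consider the residual

$$
e(t)=\xi(t)-\int_0^{1/2}\psi(s)\xi(t+s)\,ds .
$$

We have $e(t_0)=\delta v$, so $|e(t_0)|^2\le\delta\Lambda$. Expand $|e(t)|^2-|e(t_0)|^2$ into inner products, and apply (13) and Cauchy–Schwarz. This gives

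$$
|e(t)|^2\le\delta\Lambda+C(1+\sqrt\Lambda)^2\sqrt\delta\le C\Lambda\sqrt\delta\qquad\text{for all }t\in[0,1/2].
$$

By Lemma 1(b), replacing $\xi$ by $\xi_\tau$ inside the integral changes it by at most $C\sqrt\Lambda(n\tau)^{1/4}$. This proves (12) on the first half, with $\mu_l=\int\psi(s)e^{i\omega_ls}ds$.

Inequality (13) also holds for $t\mapsto\xi(1-t)$, so the same argument applies to the second half. ∎

*Proof of Theorem 1.* Choose $\delta$, then $\tau$, then $\theta\le1/(2n)$, each a fixed power of $\varepsilon/n$. We require that the right side of (12) be at most $\varepsilon/16$, and that $\sqrt\Lambda\,\tau^{-2}\sqrt{2\theta}\le\varepsilon/16$. For $T>0$, let $\Omega_T$ be given by Lemma 3.

Take any trajectory. Cut $[0,T]$ into at most $1+1/\delta$ intervals on which $|\xi|^2$ decreases by at most $\delta$, and apply Lemma 4 to each. On each half of each resulting interval $J$, Lemmas 3 and 5 show that $e^{-\Omega_Tt}\xi(t)$ is within $\varepsilon/8$ of the curve

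$$
t\mapsto\sum_l\mu_le^{(i\omega_lI-\Omega_T)t}\tilde\phi_l .
$$

This curve has speed at most $\sqrt\Lambda\,\tau^{-2}\theta^{-C}/|J|$, and hence length at most $(n/\varepsilon)^C$.

Call $[s,t]$ a *fluctuation* for $\Omega$ if

$$
|e^{-\Omega t}\xi(t)-e^{-\Omega s}\xi(s)|>\varepsilon/2 .
$$

Consider nonoverlapping fluctuations for $\Omega_T$ in $[0,T]$. Each one either has an endpoint of one of the halves in its interior, or lies in a half and uses at least $\varepsilon/4$ of the length of its curve. There are therefore at most $N=(n/\varepsilon)^C$ of them, for every trajectory and every $T$.

Since $\|\Omega_T\|\le2L/\theta$, the matrices $\Omega_T$ converge to some $\Omega$ along a sequence $T\to\infty$. Any finite family of fluctuations for $\Omega$ is also one for $\Omega_T$, for large $T$ in this sequence. So the bound $N$ holds for $\Omega$ on $[0,\infty)$.

Finally, put $t_0=0$. Let $t_{j+1}$ be the first time after $t_j$ at which $e^{-\Omega t}\xi(t)$ is at distance $\varepsilon$ from $e^{-\Omega t_j}\xi(t_j)$, or $\infty$ if there is none. At most $N$ of the times $t_1,t_2,\dots$ are finite. The function $z=e^{-\Omega t_j}\xi(t_j)$ on $[t_j,t_{j+1})$ satisfies (3). ∎

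### B. Proof of Theorem 2

Let $v_0,\dots,v_M$, with $M=k(n-1)$, run along quarter circles through the standard basis vectors $e_1,\dots,e_n$, in steps of angle $\varphi=\pi/(2k)$. Put $p_j=(\cos\varphi)^jv_j$, and fix $k$ so large that $(\cos\varphi)^M\ge0.99$.

Let $\pi_j$ be the projection onto the convex cone generated by $v_j,\dots,v_M$. The vector $p_{j-1}-p_j$ is orthogonal to $v_j$ and has nonpositive inner product with every later $v_l$. Hence $\pi_j$ maps the segment $[p_{j-1},p_j]$ to $p_j$. For $l<j$, the map $\pi_l$ fixes this segment.

For large $b$, define

$$
f(\xi)=-\sum_{j=1}^Mb^{-2j}\big(\xi-\pi_j(\xi)\big),\qquad\xi(0)=e_1 .
$$

Then $f\in\mathcal F_n$. Put $s_0=0$ and $s_j=b^{2j+1}$. On $[s_{j-1},s_j]$, the curve

$$
p_j+e^{-b^{-2j}(t-s_{j-1})}(p_{j-1}-p_j)
$$

solves the equation up to a residual whose integrated norm is at most $M/b$. Nonexpansiveness and induction on $j$ show that $\xi\to p_j$ uniformly on $[s_j/3,s_j]$ as $b\to\infty$.

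For $l=1,\dots,n-1$, take $t=s_{(l-1)k}$ and $h=s_{lk}/3$. For large $b$,

$$
|\xi(t+h)-\xi(t)|\ge1.3,\qquad|\xi(t+2h)-\xi(t+h)|\le0.1 .
$$

If $z$ were constant on $[t,t+2h]$, then (3) would force these two distances to differ by at most $4\varepsilon\le1$. So $z$ jumps in each of these $n-1$ disjoint intervals. ∎

### C. Proof of Theorem 3

Maximizing the right side of (1) over $\Delta y$ bounds it by $\gamma|\Delta u|^2$. Thus, for every solution $\xi'$ with input $\bar u$,

$$
\tfrac d{dt}|\xi-\xi'|^2\le\gamma r^{-2}|u-\bar u|^2 .
$$

Taking $\xi'=0$ shows that $\xi$ stays in $\mathbb B_n$. Cut $[0,\infty)$ into at most $1+4/\varepsilon^2$ intervals, on each of which the right side has integral at most $\varepsilon^2/4$. On the interval starting at $t_j$, the state is within $\varepsilon/2$ of the solution with input $\bar u$ that starts from $\xi(t_j)$.

Apply Theorem 1 with accuracy $\varepsilon/2$ to these solutions. They share the same $\Omega$, and the factors $e^{-\Omega t_j}$ are absorbed into $z$. ∎

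### D. Proof of Theorem 4

In this proof, constants may depend on $\alpha_0$. We first show that

$$
\sup_{\omega\in\mathbb R}\ \sup_{J\subset[0,1/\beta]}\ \beta\Big|\int_J\alpha_\beta(t)e^{-i\omega t}dt\Big|\longrightarrow0\qquad(\beta\downarrow0), \tag{14}
$$

where $J$ ranges over intervals.

The energy $U=\dot\alpha^2/2+1-\cos\alpha$ satisfies $\dot U=-\beta\dot\alpha^2\ge-2\beta U$. On $[0,1/\beta]$ it therefore stays in the compact interval $[e^{-2}U(0),U(0)]\subset(0,2)$. Undamped solutions with these energies are periodic and have mean zero. Their Fourier coefficients have uniformly bounded absolute sum. Their angular frequency $\nu(U)$ is continuous and strictly decreasing.

For $|\omega|\ge\omega_0\ge1$, integration by parts bounds the expression in (14) by $C/\omega_0$.

For $|\omega|\le\omega_0$, cut time into blocks of a large fixed length $M$. As $\beta\downarrow0$, the solution on each block is uniformly $C^1$-close to the undamped one with the same initial state. In particular, each block loses energy at least $c\beta M$, with $c>0$ independent of $M$. Also, $\beta\int_0^{1/\beta}\alpha_\beta^2$ stays bounded away from zero.

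Fix $\eta\in(0,1)$. The mean of $\alpha_\beta e^{-i\omega t}$ over a block has modulus at most $C/(M\eta)+o(1)$, unless the initial energy of the block satisfies $|k\nu(U)-\omega|\le\eta$ for some integer $k\ne0$. These exceptional energies lie in at most $C\omega_0$ intervals. By uniform continuity of $\nu^{-1}$, each has length at most $\chi(\eta)$, where $\chi(\eta)\to0$ as $\eta\to0$.

The energy loss per block shows that the exceptional blocks form a fraction at most $C\omega_0(\chi(\eta)+\beta M)$ of all blocks. Incomplete blocks contribute at most $C\beta M$. Letting $\beta\to0$, $M\to\infty$, $\eta\to0$ and $\omega_0\to\infty$, in this order, proves (14).

Now let $y\in\mathcal Y$. If $|g(0)|>\rho+2\pi$, then $|\alpha_\beta-y|\ge|\alpha_\beta|$ pointwise. We may therefore assume $|g(0)|\le\rho+2\pi$.

Fix $\varepsilon>0$. We claim that $y$ is within $\varepsilon$, in root mean square on $[0,1/\beta]$, of a piecewise exponential sum. The number of pieces and the sum of the absolute values of its coefficients are bounded independently of $y$ and $\beta$.

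In case 2, this is Lemma 1(b). In case 1, the Arzelà–Ascoli and Weierstrass theorems approximate all admissible $g$ uniformly by finitely many polynomials. Composing these polynomials with (3) proves the claim.

By (14) and the claim, $\beta\int_0^{1/\beta}\alpha_\beta y\to0$ uniformly over these $y$. Since $|\alpha_\beta-y|^2\ge\alpha_\beta^2-2\alpha_\beta y$, the lower limit in the theorem is at least $1$. The output $y=0$ attains the value $1$. ∎

### E. Proof of Theorem 5

We use Pollard's inequality [19, Theorem 9.1]. Suppose a class of functions with values in $[0,4]$ has an $\varepsilon/8$-cover of size $\mathcal N$ in empirical $L^1$ distance on every sample of size $m$. Then the probability that some empirical mean differs from its expectation by more than $\varepsilon$ is at most $8\mathcal Ne^{-m\varepsilon^2/2048}$. Our losses are continuous functions on a compact set, so the supremum is measurable.

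Fix a sample, and put $\eta=\varepsilon/224$ and $N=(n/\eta)^C$. Given $h\in\mathcal H$, apply Theorem 1 with accuracy $\eta$. Then make the following four roundings.

1. Replace each $a_i$ by a nearest point of a fixed $\eta$-net of $\mathbb B_d$ with at most $(3/\eta)^d$ points. By nonexpansiveness, this changes the state by at most $\eta$.
2. Write $\Omega=O\Omega_0O^\top$, with $O$ orthogonal and $\Omega_0$ in real block-diagonal form. Round $O$ to an $\eta$-net of the orthogonal group, and round the frequencies to multiples of $\eta/T$. This changes $e^{\Omega t}$ by at most $3\eta$ on $[0,T]$. There are at most $(3/\eta)^{n^2}(2+NLT/\eta)^n$ outcomes.
3. For each net point, round the values of its function $z$ to an $\eta$-net of $\mathbb B_n$. Record only the positions of its jumps relative to the sample times. There are at most $(m+1)^N(3/\eta)^{n(N+1)}$ outcomes per net point.
4. Round $g$ to an $\eta$-net of $\mathcal G$.

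Together with the error in (3), these steps change each prediction by at most $7\eta$. Each squared loss therefore changes by at most $28\eta=\varepsilon/8$. Because $\Omega$ is shared by all initial conditions, it is counted only once, and

$$
\log\mathcal N\le n\log(2+LT)+\mathcal E(\eta)+(3/\eta)^d(n/\eta)^C\log(m+1).
$$

For a sufficiently large constant in (4), this gives $8\mathcal Ne^{-m\varepsilon^2/2048}\le\vartheta$. ∎
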